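# An Almost-Linear-Time Approximation of Time-Dependent PageRank on Evolving Graphs with Nondecreasing Degrees

Claude

*Autonomous unpublished manuscript*

## Abstract

Time-dependent PageRank is defined by an initial value problem, so it remains meaningful when the graph changes during the diffusion. Restarting a fast static solver after each change takes quadratic time. We present an almost-linear-time algorithm for undirected graphs whose updates are given in advance and whose degrees, counting self-loops, never decrease. This includes growing graphs, and the heat equation under arbitrary edge insertions and deletions. For an input of size $m$, a polynomially bounded horizon and any accuracy $\epsilon=m^{-o(1)}$ in the degree-normalized Euclidean norm, the algorithm is randomized and uses $m^{1+o(1)}$ real operations. We also show that, under the $k$-Cycle Hypothesis, answering node–time queries to inverse-polynomial accuracy requires essentially quadratic time.

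## 1. Introduction

Many community detection methods rank nodes by a diffusion vector, usually personalized PageRank (Andersen et al., 2006) or the heat kernel (Kloster & Gleich, 2014). Building on Gleich & Rossi (2014), Avron & Horesh (2015) treated both through one initial value problem, which they solved by waveform relaxation. Their graph is fixed. In a temporal network, edges come and go while the diffusion runs, and the order of the changes affects the result (Masuda et al., 2013). Diffusions of this kind are used to define temporal communities (Bovet et al., 2022).

Let $A(t)$ be the adjacency matrix of an undirected graph with nonnegative weights at time $t$. Let $D(t)$ hold the positive degrees, counting self-loops. Put $L(t)\equiv D(t)-A(t)$ and $P(t)\equiv A(t)D(t)^{-1}$. For $\alpha\in[0,1]$, $\gamma>0$ and $s\in\mathbb R^n$, the *time-dependent PageRank* is the continuous solution of

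$$x'(t)=(1-\alpha)s-(I-\alpha P(t))\,x(t),\qquad x(0)=s,\qquad t\in[0,\gamma]. \tag{1}$$

We assume that **no degree ever decreases**. An *update* inserts an edge, deletes an edge, or raises a degree, with self-loops making up any difference. Three standard settings are covered:

- the usual random walk on a growing graph;
- degree-preserving rewiring;
- the heat equation $x'=-L(t)x$ under arbitrary insertions and deletions (take $\alpha=1$, let $D$ be a large multiple of $I$, and rescale time).

A *query* $(v,t)$ asks for $x_v(t)$.

On a fixed graph, the heat kernel can be applied in nearly linear time, with polylogarithmic dependence on $\gamma$ (Orecchia et al., 2012). Doing so between every two of $m$ updates costs about $m^2$. Explicit time stepping instead pays a factor proportional to $\gamma$. We know of no earlier subquadratic bound for polynomially large $\gamma$, even at constant accuracy. One difficulty is that a single update can change most entries of $x$ before the next one arrives. Another is that errors made at $m$ updates may accumulate.

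The main contribution of this paper is an algorithm that avoids both costs.

**Theorem 1.** *Consider an evolving undirected graph with nondecreasing degrees. Let $m\ge4$ bound the total number of nodes, initial edges, updates and queries, all given in advance. Let $\epsilon\in(0,1/2)$, and let $2\le K\le\log_2 m$ be an integer. A randomized algorithm with expected running time*

$$m^{1+1/K}\,\big(\log(m+\gamma)/\epsilon\big)^{O(K\log K)}$$

*returns the vector $y(\gamma)$ and the queried entries of a function $y(\cdot)$ that satisfies, with probability at least $1-1/m$,*

$$\|D(t)^{-1/2}(x(t)-y(t))\|_2\le\epsilon\,\|D(0)^{-1/2}s\|_2\qquad\text{for all }t\in[0,\gamma]. \tag{2}$$

Running time counts exact real operations, including scalar exponentials. If $\gamma\le m^{O(1)}$ and $\epsilon=m^{-o(1)}$, a slowly growing $K$ gives time $m^{1+o(1)}$. No assumption is made on connectivity, edge weights or the spacing of updates. Section 4 shows that polylogarithmic dependence on $1/\epsilon$ is conditionally impossible for answering the queries in truly subquadratic time.

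If $s$ is a probability vector and all degrees are at least one, (2) implies the criterion $\|D^{-1}(x(t)-y(t))\|_\infty\le\epsilon$ of Avron & Horesh. Unlike theirs, our algorithm is not local: it reads the whole input.

Recent algorithms for PageRank (Li et al., 2026) and for dynamic random-walk quantities (Peng et al., 2026) compute functions of a single snapshot, whereas $x(t)$ depends on the entire history. Our closest precursor is offline divide and conquer over time (Eppstein, 1994) with sparsified Schur complements, as used for effective resistances (Li & Zhang, 2018; Chen et al., 2020). There, eliminated nodes carry no state. Here they store mass and return it later. Our main technical result, Proposition 4, compresses this memory with an error that is charged to dissipated energy. Errors from different time intervals therefore share one budget.

## 2. Preliminaries

### 2.1. Notation

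The letters $c$ and $C$ denote positive absolute constants, and $a\lesssim b$ means $a\le Cb$. Matrices defined on some coordinates are padded with zeros when needed. For positive definite $W$, we write $\|u\|_W=\|W^{1/2}u\|$ for vectors and $\|Q\|_W=\|W^{-1/2}QW^{-1/2}\|$ for operators. The analysis uses bounded operators on complex Hilbert spaces. The algorithm uses only real matrices.

### 2.2. Normal Form

Scale so that $\|D(0)^{-1/2}s\|=1$, and absorb the factor $\alpha$ into $L$. Then $0\preceq L\preceq2D$. Put

$$\kappa=1-\alpha,\qquad \sigma=\max(\kappa/2,\,1/\gamma),\qquad \Delta=\frac1{36K},\qquad \nu_0=c_0\Delta,$$

where $c_0$ is a sufficiently small constant.

Let $u=e^{\kappa t}D^{-1}x$. Add a *source* node $0$ of degree $1$, with prescribed value $u_0(t)=\kappa e^{\kappa t}/(\nu_0\sigma)$. Between updates, (1) becomes

$$Du'=-\big(L(t)-\nu_0\sigma\,s\,e_0^T\big)u \tag{3}$$

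in every coordinate except $0$. When a degree rises from $d$ to $d'$, the corresponding entry of $u$ is multiplied by $d/d'$. This does not increase $\|u\|_D$.

### 2.3. Eliminating Waveforms

Waveform relaxation (Lelarasmee et al., 1982) treats whole functions of time as unknowns and updates them repeatedly. We also work with whole functions, but we eliminate them.

Consider a system $Mu'=-Hu$. Here $M$ equals $D$ on graph nodes and the identity on any auxiliary coordinates. Split the coordinates into *terminals* $T\ni0$ and the rest, $F$. Let $R(z)=((zM+H)_{FF})^{-1}$. Laplace transforms satisfy

$$\hat u_F=R(z)\big(Mu_F(0)-H_{FT}\hat u_T\big).$$

Thus the effect of $F$ on the terminals, and the evolution of $u_F$, are described by

$$S_H(z)\equiv H-HR(z)H=\begin{pmatrix}Y(z)& zH_{TF}RM\\ zMRH_{FT}& zM-z^2MRM\end{pmatrix}, \tag{4}$$

where $Y(z)=H_{TT}-H_{TF}R(z)H_{FT}$. This description remains valid when edges between terminals change.

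## 3. Algorithm

All proofs for this section are in the supplementary material that follows the references.

**Algorithm Outline.** We divide the updates recursively into blocks. Within a block, only nodes touched by its updates are kept. We evaluate (4) at a few positive values of $z$, where $Y(z)$ is a Laplacian plus a diagonal matrix and can be sparsified. Interpolating these values gives a small differential equation, which we solve recursively.

### 3.1. Dividing the Time Interval

Treat each query as an update that touches one node and changes nothing. The updates separate at most $m+1$ *snapshots*, some possibly of zero duration. Arrange them in a tree of *blocks* of consecutive snapshots, with depth $K$ and at most $\lceil(m+1)^{1/K}\rceil$ children per block. The leaves are single snapshots at depth $K$.

For a block $I$, let $L_I$ be the Laplacian of the edges present throughout $I$, and let $D_I$ be its initial degree matrix. Let $T_I$ consist of the source and the nodes touched by updates between snapshots of $I$. At the root, $T_I$ contains all nodes. If $J$ is a child of $I$, then $L_J-L_I$ is a Laplacian supported on $T_I$.

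### 3.2. Restricting the Function Space

Let $N=\lceil\log_2(1+2/\sigma)\rceil$ and $a_j=2^j\sigma$ for $0\le j\le N$. For an integer $r$ chosen later, let $q_i=1+c_0\Delta i/r$ for $0\le i\le r$. Define

$$b(\mu)=\prod_{j=0}^N\frac{\mu-a_j}{\mu+a_j},\qquad B(\mu)=\prod_{i=0}^r b(\mu/q_i).$$

Products of this type go back to Newman (1964). Enumerate the zeros $q_ia_j$ of $B$ as $\xi_k$. Our sample points are $z_k=\sigma+\xi_k$.

Throughout, $\zeta=z-\sigma$ and $\mu=\lambda+\sigma$. Put

$$\Phi(\zeta,\mu)=\frac{a_0}{a_0-\mu}+\sum_{j=1}^N\frac{\zeta a_{j-1}}{(\zeta+a_{j-1})(a_j-\mu)}+\frac{\zeta}{\zeta+a_N},$$

and $\Psi(z,\lambda)=B(\zeta)B(\mu)\Phi(\zeta,\mu)$. At $\mu=-\zeta$ the sum telescopes to $1$, so $\Psi(z,-z)=1$. The poles of $\Phi$ in $\mu$ are cancelled by zeros of $B$. Partial fractions in $\lambda$ therefore give

$$\frac{1-\Psi(z,\lambda)}{z+\lambda}=\sum_k\frac{c_k(z)}{z_k+\lambda},\qquad c_k(z)=\frac{2\xi_k\,B_k(\zeta)\,\Phi(\zeta,-\xi_k)}{(\zeta+\xi_k)\,B_k(\xi_k)}, \tag{5}$$

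where $B_k$ is $B$ without its $k$th factor. In particular, $c_k(z_l)$ is $1$ if $k=l$ and $0$ otherwise.

Let $H_k=H+E_k$, where the small matrices $E_k$ are supplied in Section 3.3. Let $R_k$ and $Y_k$ be the quantities of Section 2.3 for $H_k$ at $z_k$. We replace $S_H$ by

$$\tilde S(z)=\sum_k g_k(z)\,S_{H_k}(z_k),\qquad g_k(z)=z\,c_k(z)/z_k. \tag{6}$$

To turn (6) into a differential equation, let $q(z)=z\prod_k(\zeta+\xi_k)^2$, which has degree $p=O(Nr)$. Choose a companion pair $\Xi,e$ with $(z+\Xi)^{-1}e=(1,z,\dots,z^{p-1})^T/q(z)$. A rational function $g$ that is bounded at infinity and has denominator dividing $q$ can be written as

$$g(z)=g(\infty)+[g]^T(z+\Xi)^{-1}e,\qquad [g]\in\mathbb R^p.$$

Let $u_F$ denote the value at the start of the block, and put $f_k=-(H_k)_{TF}R_kMu_F$. The *reduced system* has unknowns $u_T$, $Z\in\mathbb R^{T\times p}$ and $w\in\mathbb R^p$. It starts with $Z=0$ and $w=e$, and obeys

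$$\begin{aligned}Du_T'&=-\sum_kY_k\big(g_k(\infty)u_T+Z[g_k]\big)+\sum_kf_k\,[c_k]^Tw,\\ Z'&=-Z\Xi^T+u_Te^T,\qquad w'=-\Xi w.\end{aligned} \tag{7}$$

As always, $u_0$ is prescribed. At the end of the block, we replace $u_F$ by

$$\Big(\big[\tfrac{1-\sum_kc_k}{z}\big]^Tw\Big)u_F+\sum_kR_k\Big(\big(\big[\tfrac{z_kc_k}{z}\big]^Tw\big)Mu_F-(H_k)_{FT}Z[c_k]\Big). \tag{8}$$

Comparison with (4) shows that (7) and (8) realize the four blocks of (6). Moreover, eliminating $Z$ and $w$ from (7) at $z=z_k$ returns exactly $Y_k$. This is what allows the recursion to continue.

### 3.3. Keeping the Matrices Sparse

We need an approximate elimination whose error is relative to the Laplacian part alone. The following lemma adapts the method of Kyng & Sachdeva (2016).

**Lemma 2.** *Let $L$ be a Laplacian with at most $m'$ nodes and edges, and let $T$ be a set of nodes. Let $\psi\ge0$ be positive outside $T$, and let $\delta,\pi\in(0,1)$. In expected time $\tilde O(m'\delta^{-O(1)})$, one can compute a symmetric matrix $E$ and an exact Cholesky elimination of the nodes outside $T$ from $L+\operatorname{diag}\psi+E$. The remainder is $L'+\operatorname{diag}\psi'$, with $L'$ a Laplacian and $\psi'\ge0$. With probability at least $1-\pi$,*

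$$-\delta L\preceq E\preceq\delta L,\qquad L'\preceq(1+\delta)L,$$

*and $L'$ has $\tilde O(|T|\delta^{-2})$ edges. The matrix $E$ and the factors can be applied within the same time bound. Here $\tilde O$ hides powers of $\log(m'/\delta\pi)$.*

We apply the lemma down the tree, separately for each $k$, starting from $L_{\rm root}$. Suppose that the matrix $Y_k$ of block $I$, without its source row and column, is $L_{I,k}+\operatorname{diag}\psi_{I,k}$. For a child $J$, add $L_J-L_I$, add $z_kD_J$ on $T_I\setminus T_J$, and eliminate $T_I\setminus T_J$. This gives $E_{J,k}$ and the matrix $Y_k$ of block $J$. Its source row is zero, and its source column costs one solve.

By induction, $L_{I,k}\preceq(1+\delta)^{\operatorname{depth}(I)}L_I$. Hence, for $\delta\le1/(2K)$,

$$-2\delta L_J\preceq E_{J,k}\preceq2\delta L_J. \tag{9}$$

### 3.4. Choosing $r$ and $\delta$

The reduced system is neither symmetric nor a diffusion, and its coefficients are large. We show that it nevertheless behaves exactly like a small perturbation of the original system, with some additional modes.

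**Definition 3.** An operator $H$ is *$(I,\tau,\nu)$-admissible* if it acts on $\mathbb C^{n+1}\oplus\mathcal G$ for a Hilbert space $\mathcal G$, its source row is zero, and

$$H=(L_I\oplus\Lambda)+\Theta,\qquad \|\Theta\|_W\le\nu,\qquad W\equiv(L_I+\sigma D_I)\oplus|\Lambda+\sigma|,$$

where $\Lambda$ is normal and $|b|\le\tau$ on the spectrum of $\Lambda+\sigma$.

**Proposition 4.** *Let $H$ be $(I,\tau,2\nu_0)$-admissible on a space $\mathcal X$, with $1/3\le\tau\le1/2-6\Delta$, and let $T=T_I$. Suppose that each $E_k$ has zero source row and $\|E_k\|_W\le2\delta$. Suppose also that*

$$\eta\equiv CN^2\big(\Delta^{-2}e^{-\Delta r}+\delta\,(C/\Delta)^{r+1}\big)\le c\Delta.$$

*Then there is an operator $H^+=(H\oplus\Lambda')+\Theta'$ on a space $\mathcal X\oplus\mathcal G'$, with zero source row, such that:*

*(a) $\Lambda'$ is normal, and $|b|\le\tau+6\Delta$ on the spectrum of $\Lambda'+\sigma$.*

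*(b) $\|\Theta'\|_{W^+}\le\nu_1\equiv C\sqrt{\eta N/\Delta}$, where $W^+=W\oplus|\Lambda'+\sigma|$.*

*(c) For real $z>\sigma$, the Schur complement $\tilde H(z)$ of $H^++(0\oplus z)$ onto $\mathcal X$ satisfies $S_{\tilde H(z)}(z)=\tilde S(z)$.*

We choose $r$ and $\delta$ so that $\nu_1\le c\,\epsilon\nu_0/K$. It suffices to take

$$r=O\big(K\log(KN/\epsilon)\big),\qquad 1/\delta=(KN/\epsilon)^{O(K\log K)}. \tag{10}$$

The operator $H^+_{\rm root}\equiv L_{\rm root}-\nu_0\sigma se_0^T$ is $({\rm root},1/3,\nu_0)$-admissible. For a child $J$ of $I$, put $H_J=H_I^++L_J-L_I$, and let $H_J^+$ be given by Proposition 4. Passing to a child only increases $W$. So at depth $l$, the operator $H_J^+$ is $(J,\,1/3+6l\Delta,\,\nu_0+l\nu_1)$-admissible, and the construction is valid down to depth $K$.

The *depth-$l$ process* evolves on each block $I$ of depth $l$ by

$$Mu'=-(H_I^++L(t)-L_I)\,u.$$

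The auxiliary coordinates introduced by a block start at zero and are discarded when that block ends. Degree increases act as in Section 2.2. The depth-$0$ process is (3). These processes appear only in the analysis.

**Lemma 5.** *Let $u^{(l)}$ be the depth-$l$ process restricted to the graph nodes. For all $t$,*

$$e^{-\kappa t}\,\|u^{(l)}(t)-u^{(l-1)}(t)\|_{D(t)}\lesssim\nu_1/\nu_0.$$

This bound does not depend on the number of blocks.

### 3.5. Putting It All Together

The procedure $\mathrm{Advance}(I,H,u)$ carries a state across a block.

1. With $T=T_I$ and $E_k=E_{I,k}$, form the reduced system (7). Call its operator $\hat H$.
2. If $I$ is a leaf, solve (7) exactly. Otherwise call $\mathrm{Advance}(J,\hat H+L_J-L_I,\cdot)$ on the children $J$ in order. Between consecutive children, rescale a coordinate if its degree rises, and answer a query $(v,t)$ with $e^{-\kappa t}d_v(t)u_v$.
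3. Return $u_T$ together with (8).

The main program runs step 2 at the root, with $\hat H=H^+_{\rm root}$, and converts $u$ back to $x$.

**Lemma 6.** *The values that the algorithm reports are exactly those of the depth-$K$ process.*

Lemmas 5 and 6 bound the error in (2) by $CK\nu_1/\nu_0\le\epsilon$.

It remains to count operations. A call on a child of $I$ performs $O(p)$ multiplications and solves with the reduced operator of $I$. To solve at $z_k$, we eliminate $Z$ and $w$ and use the factors from Lemma 2. Including that lemma, the call costs $(\delta^{-1}p\log m)^{O(1)}$ times the number of terminals and updates of $I$. At the root, we also count the initial edges. At a leaf, (7) has dimension $O(p)$ and known poles, so partial fractions solve it in time $p^{O(1)}$.

The block sizes at each depth sum to $O(m)$, and each block has $O(m^{1/K})$ children. Together with (10) and $N=O(\log(2+\gamma))$, this gives the stated running time. We choose $\pi$ to allow a union bound over all uses of Lemma 2, and abort if a sparsifier is too large. This proves Theorem 1.

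## 4. The Cost of High Accuracy

On a fixed graph, the dependence on $1/\epsilon$ can be made polylogarithmic. On an evolving graph, this is unlikely to be possible in almost-linear time. The *$k$-Cycle Hypothesis* (Ancona et al., 2019) states that for every $\beta>0$ there is a $k$ such that no randomized word-RAM algorithm detects directed $k$-cycles in $m$-edge graphs in time $O(m^{2-\beta})$.

**Proposition 7.** *Under this hypothesis, for every $\beta>0$ there is a constant $a$ such that no randomized word-RAM algorithm answers the queries of Theorem 1 with $\epsilon=m^{-a}$ in time $O(m^{2-\beta})$. This holds even for fixed equal degrees, $\alpha=1/2$ and $\gamma=O(m\log m)$.*

*Proof.* Color the nodes of the directed graph randomly with $1,\dots,k$ (Alon et al., 1995). Keep the edges from color $i$ to color $i+1$. Redirect the edges from color $k$ to color $1$ into new copies $v'$ of the nodes $v$ of color $1$, and forget directions. The distance from $v$ to $v'$ is at least $k$, with equality exactly when $v$ lies on a $k$-cycle colored in order. A given cycle is colored in order with probability at least $k^{-k}$.

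For each such $v$, add an isolated node $\rho_v$, and let $s$ be the indicator of these nodes. Pad all degrees with loops to a common value $d\le m+1$ exceeding the largest degree. Put

$$\theta=(2d)^{-k-1}/10,\qquad h=\theta^{k+2}/(k+1)!.$$

For each $v$ in turn, insert a unit edge $\rho_vv$, wait time $\theta$, query $v'$, delete the edge, and wait time $\lceil2\ln(1/h)\rceil$.

The matrix $P$ is symmetric and stochastic, so all entries of $x$ stay in $[0,1]$. When $\rho_vv$ is inserted, $\rho_v$ has value $1$, and every node of the layered graph has value at most $h$. Expand

$$e^{-t(I-P/2)}=e^{-t}\sum_j(t/2)^jP^j/j!.$$

If the distance from $v$ to $v'$ is $k$, the queried value is at least $e^{-\theta}(\theta/2d)^{k+1}/(k+1)!\ge9h$. Otherwise, only terms with $j\ge k+2$ connect $\rho_v$ to $v'$. The initial value at $\rho_v$, the forcing and the leftover values then contribute at most $h$ each.

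Accuracy $\epsilon=m^{-O(k^2)}$ separates the two cases. A constant number of repetitions detects the cycle. ∎

## 5. Conclusions

For undirected graphs with nondecreasing degrees and updates known in advance, time-dependent PageRank can be approximated to accuracy $m^{-o(1)}$ almost as fast as the input can be read. The result is asymptotic and assumes exact arithmetic; we have not implemented the algorithm.

Two questions remain open. The first is whether the updates can be processed online. The second is whether degrees may be allowed to decrease. In that case the norm in (2) can grow, and the energy argument no longer applies.

---

# Supplementary Material

## A. Proof of Lemma 2

We use two published results.

- **Spectral sparsification.** A Laplacian with arbitrary nonnegative weights on $n$ nodes has a $(1\pm\delta)$ spectral approximation with $\tilde O(n\delta^{-2})$ edges. It can be computed with high probability in nearly linear time, up to powers of $1/\delta$ (Spielman & Srivastava, 2011; Koutis & Xu, 2016).
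- **Matrix Freedman inequality** (Tropp, 2011). Consider a symmetric $n\times n$ matrix martingale that starts at zero and has increments of norm at most $a$. The probability that its norm reaches $t$ while its predictable quadratic variation has norm at most $v$ is at most $2n\exp(-t^2/(2v+2at/3))$.

The *leverage* of an edge is its weight times the effective resistance between its endpoints in $L$. Split each edge into $\rho$ equal copies, so that every leverage is at most $1/\rho$. Eliminate the nodes outside $T$ in uniformly random order.

Suppose node $v$ has incident edges of weights $w_i$, with total $\omega$. Exact elimination removes this star and adds a nonnegative diagonal. It also adds a clique with weights $w_iw_j/(\omega+\psi_v)$, whose Laplacian is at most that of the star.

We keep the diagonal exactly and sample the clique. For each incident edge $i$, choose $j$ with probability $w_j/\omega$. Join the other endpoints of $i$ and $j$ with weight

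$$\frac{\omega}{\omega+\psi_v}\cdot\frac{w_iw_j}{w_i+w_j},$$

discarding loops. The sum of these samples is unbiased, and the number of edges does not grow. By the triangle inequality for effective resistance, leverages stay at most $1/\rho$.

Let $E_1$ be the running sum of the centered samples. After each elimination, the current Laplacian is at most $L+E_1$. Normalize all matrices by multiplying on both sides by $(L^\dagger)^{1/2}$. For the analysis, stop if $\|E_1\|>\delta/3$. The increments have norm at most $1/\rho$, and the predictable variation is at most $1/\rho$ times the sum of the eliminated stars.

Each star is at most $2I$. When $j$ nodes remain to be eliminated, its conditional mean is at most $4I/j$. Let $\ell=\log(2m'/\pi)$. Freedman's inequality for the centered stars bounds their uncentered sum by $C\ell I$, with probability at least $1-\pi/3$. A second application, with $\rho=\lceil C\delta^{-2}\ell^2\rceil$, gives $\|E_1\|\le\delta/3$, except with additional probability $\pi/3$.

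Finally, sparsify the remaining Laplacian to accuracy $\delta/3$, with error $E_2$, and put $E=E_1+E_2$. Then $-\delta L\preceq E\preceq\delta L$ and $L'\preceq L+E$.

By construction, $L+\operatorname{diag}\psi+E$ is the sum of the rank-one pivot terms and $L'+\operatorname{diag}\psi'$. This is the required factorization. The stars have expected total size $O(\rho m'\log m')$. Each exact clique is a diagonal matrix minus a rank-one matrix, so $E$ can be applied in comparable time. ∎

## B. Scalar Estimates

We have $b(-\mu)=1/b(\mu)$, and $|b|<1$ exactly on the right half-plane. Also $|b|\le1/3$ on $[\sigma,\sigma+2]$, since each point there is within a factor $2$ of some $a_j$.

**Lemma 8.** *Suppose $|b(\mu)|\le2/3$.*

*(i) $\operatorname{Re}\mu\gtrsim|\mu|+\sigma$ and $|\mu|\lesssim a_N$.*

*(ii) If $|b(\mu')|\ge|b(\mu)|+h$ with $0<h\le1/3$, then $|\mu-\mu'|\gtrsim h(|\mu|+|\mu'|)$.*

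*Moreover:*

*(iii) Every open interval of length $\Delta$ in $[1/3,2/3]$ contains a regular value of $|b|$ whose level curve $\Gamma$ satisfies $\int_\Gamma|d\mu|/|\mu|\lesssim N/\Delta$.*

*Proof.* Part (i) follows from

$$\frac59\le1-|b(\mu)|^2\le\sum_j\frac{4a_j\operatorname{Re}\mu}{|\mu|^2+a_j^2}\lesssim\operatorname{Re}\mu\cdot\min\Big(\frac1{|\mu|+\sigma},\frac{a_N}{|\mu|^2}\Big).$$

For (ii), if $\operatorname{Re}\mu'\le0$, then $|\mu-\mu'|\ge\operatorname{Re}\mu$. Otherwise, the Schwarz–Pick lemma gives $h/2\le|\mu-\mu'|/\operatorname{Re}\mu$. Now use (i) and $|\mu'|\le|\mu|+|\mu-\mu'|$.

For (iii), Cauchy's estimate and (i) give $|b'(\mu)|\lesssim1/|\mu|$ where $|b|\le2/3$. By the coarea formula, the weighted lengths of the level curves have integral at most

$$C\int_{c\sigma\le|\mu|\le Ca_N}|\mu|^{-2}\,d\mathrm{Area}\lesssim N.$$

Averaging over the interval gives the claim. ∎

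By (ii) and the choice of $c_0$, the values of $\min(|b|,2/3)$ at $\mu$ and at $\mu/q_i$ always differ by less than $\Delta$.

**Lemma 9.** *Let $1/3\le\tau\le1/2-6\Delta$, $|b(-\zeta)|\ge\tau+5\Delta$ and $|b(\mu)|\le\tau+2\Delta$. Then*

$$\Big|\Psi(z,\lambda)\,\frac{z+\lambda}{z}\Big|\lesssim Ne^{-\Delta r},\qquad \sum_k|g_k(z)|\Big(1+\frac{z_k}{|z|}\Big)^2\le N^2(C/\Delta)^{r+1}.$$

*Proof.* Since $|b(\xi_k)|<\Delta$, Lemma 8(ii) gives $|\zeta+\xi_k|\gtrsim|\zeta|+\xi_k$. In particular, $|z|$ is comparable to $|\zeta|+\sigma$. Also $|b(\mu)/(a_j-\mu)|\le1/|a_j+\mu|$. Hence

$$|b(\mu)\Phi(\zeta,\mu)|\lesssim\frac{\sigma}{\sigma+|\mu|}+\sum_j\frac{|\zeta|a_j}{(|\zeta|+a_j)(a_j+|\mu|)}+\frac{|\zeta|}{|\zeta|+a_N}\lesssim\frac{N|z|}{|z|+|\mu|}.$$

Next, $|b(\zeta)|\le3$. For $i\ge1$,

$$|b(\zeta/q_i)\,b(\mu/q_i)|\le\frac{\tau+3\Delta}{\tau+4\Delta}\le e^{-\Delta}.$$

Since $|z+\lambda|=|\zeta+\mu|$, multiplying these bounds proves the first estimate.

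For the second, the same calculation gives $|\Phi(\zeta,-\xi_k)|\lesssim N|z|/(|z|+z_k)$. We have $|B_k(\zeta)|\le1$ if $\operatorname{Re}\zeta\ge0$, and $|B_k(\zeta)|\le|B(\zeta)|\le3^{r+1}$ otherwise.

Write $\xi_k=q_ia_j$. In $|B_k(\xi_k)|$, the factors with a different index $j$ contribute at least $c^{r+1}$. Those with the same index contribute at least

$$i!\,(r-i)!\,(c_0\Delta/3r)^r\ge(c\Delta)^r.$$

So (5) gives $|c_k(z)|\le N(C/\Delta)^{r+1}z_k|z|/(|z|+z_k)^2$. Sum over the $(N+1)(r+1)$ values of $k$, and enlarge $C$. ∎

## C. Proof of Proposition 4

**Step 1: resolvent bounds.** Let $\mathsf m$ be $M_{FF}^{-1}$ padded with zeros. Define

$$\Pi=\mathsf mH,\qquad X(z)=I-R(z)H,\qquad X'(z)=I-HR(z),$$

where the prime is only a label. Direct multiplication gives

$$X=(I+\Pi/z)^{-1},\qquad X'=(I+H\mathsf m/z)^{-1},\qquad X\mathsf m/z=R,\qquad S_H=HX. \tag{11}$$

Suppose $|b(\sigma-z)|\ge\tau+h$, with $\Delta\le h\le1/3$. The operator $\Omega=M_{FF}^{-1/2}(L_I\oplus\Lambda)_{FF}M_{FF}^{-1/2}$ is normal, and $|b|\le\tau$ on the spectrum of $\Omega+\sigma$. The same scaling turns $W_{FF}$ into $|\Omega+\sigma|$.

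Lemma 8(ii) gives $\||\Omega+\sigma|(z+\Omega)^{-1}\|\lesssim1/h$. Since $\|\Theta\|_W\le2c_0\Delta$, a Neumann series shows that $R(z)$ exists. Lemma 8(i) gives $\|H\|_W\lesssim1$. We conclude that

$$\|W^{1/2}RW^{1/2}\|,\quad\|W^{1/2}XW^{-1/2}\|,\quad\|W^{-1/2}X'W^{1/2}\|\ \lesssim\ 1/h. \tag{12}$$

For real $z>\sigma$, we may take $h=1/3$.

For a perturbation $E$, (11) gives $I+\mathsf m(H+E)/z=X^{-1}(I+RE)$. Whenever $I+RE$ is invertible, it follows that

$$S_{H+E}=(H+E)(I+RE)^{-1}X=S_H+X'\,E(I+RE)^{-1}X. \tag{13}$$

**Step 2: the interpolation error.** Let $\mathcal U=\{z:|b(\sigma-z)|>\tau+5\Delta\}$. For $z\in\mathcal U$, define

$$Q(z)=X'(z)^{-1}\big(\tilde S(z)-S_H(z)\big)X(z)^{-1}.$$

Write $Q=Q_1+Q_2$, where $Q_1$ is the value of $Q$ when every $E_k$ is zero. By (5) and (11),

$$Q_1=-H\varphi(\Pi),\qquad \varphi(\lambda)=\Psi(z,\lambda)(z+\lambda)/z.$$

Take a curve from Lemma 8(iii) at a level in $(\tau+\Delta,\tau+2\Delta)$. By Step 1, it encloses the spectrum of $\Pi+\sigma$. The function $\varphi$ is analytic inside it.

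On this curve $|\lambda|\gtrsim|\mu|$, because $b(\sigma)=0$. So $(\lambda-\Pi)^{-1}=X(-\lambda)/\lambda$ has norm at most $C/(\Delta|\mu|)$ as an operator on $(\mathcal X,\|\cdot\|_W)$. Cauchy's formula and Lemma 9 give

$$\|Q_1\|_W\lesssim N^2\Delta^{-2}e^{-\Delta r}.$$

For $Q_2$, apply (13) at each $z_k$. The middle factor $E_k(I+R(z_k)E_k)^{-1}$ has $W$-norm $O(\delta)$. By (11),

$$X(z_k)X(z)^{-1}=\frac{z_k}{z}I+\Big(1-\frac{z_k}{z}\Big)X(z_k),$$

and the analogous identity holds for $X'(z)^{-1}X'(z_k)$. Therefore

$$\|Q_2\|_W\lesssim\delta\sum_k|g_k(z)|\,(1+z_k/|z|)^2.$$

Lemma 9 now gives $\|Q(z)\|_W\le\eta/2$ throughout $\mathcal U$.

**Step 3: interpolation as a perturbation.** Define $G(z)=Q(I-RQ)^{-1}$. By (12) and $\eta\le c\Delta$, this function is analytic on $\mathcal U$, with $\|G(z)\|_W\le\eta$. Being bounded, it is analytic at infinity.

Since $G(I+RG)^{-1}=Q$, equation (13) gives the exact identity

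$$S_{H+G(z)}(z)=\tilde S(z).$$

The source row of $\tilde S$ is zero, so the first equality in (13) shows that the source row of $G$ is zero too.

**Step 4: realizing the perturbation.** We represent $G$ by a continuum of modes, as in the diffusive representations of Montseny (1998). Take a curve $\Gamma$ from Lemma 8(iii) at a level in $(\tau+5\Delta,\tau+6\Delta)$. Let $d\omega=|d\mu|/|\mu|$, which has total mass $\ell\lesssim N/\Delta$.

Cauchy's formula for the exterior gives, for real $z>\sigma$,

$$G(z)=G(\infty)+\int_\Gamma\frac{G(-\lambda)}{z+\lambda}\,\chi(\mu)\,|\mu|\,d\omega,\qquad |\chi|=\frac1{2\pi}.$$

Let $\mathcal G'=L^2(\Gamma,\omega;\mathcal X)$, and let $\Lambda'$ be multiplication by $\lambda$. Define

$$(Vu)(\mu)=\sqrt{\eta|\mu|}\;W^{1/2}u,\qquad Ug=-\int_\Gamma\sqrt{|\mu|/\eta}\;\chi(\mu)\,G(-\lambda)W^{-1/2}g(\mu)\,d\omega,$$

$$H^+=\begin{pmatrix}H+G(\infty)&U\\ V&\Lambda'\end{pmatrix}.$$

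The source row is zero, and (a) holds. By Cauchy–Schwarz, each off-diagonal block has $W^+$-norm at most $\sqrt{\eta\ell}$. Together with $\|G(\infty)\|_W\le\eta$, this proves (b). Finally,

$$H+G(\infty)-U(z+\Lambda')^{-1}V=H+G(z),$$

which proves (c). ∎

## D. Proof of Lemma 5

Multiply both processes, including their auxiliary coordinates, by $e^{-\sigma t}$. Call the results $v^+$ at depth $l$ and $v$ at depth $l-1$.

On a block $I$ of depth $l$, the process $v$ evolves under

$$\mathcal A=H_I+(L(t)-L_I)+\sigma M(t).$$

The process $v^+$ evolves under the same expression with $H_I^+$ in place of $H_I$. We have $L(t)\succeq L_I$ and $D(t)\succeq D_I$. So admissibility and Lemma 8(i) give

$$\operatorname{Re}\langle\mathcal Aw,w\rangle\ge c\|w\|_W^2.$$

The corresponding inequality holds for $H_I^+$ and $W^+$.

Let $v^+_\perp$ omit the source coordinate. Since the source row is zero,

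$$\frac12\frac{d}{dt}\|v^+_\perp\|_M^2\le-c\|v^+\|_{W^+}^2+\sigma|v_0^+|^2.$$

Degree increases, padding with zeros and discarding coordinates do not increase the norm.

Put $\varrho(t)=e^{(\kappa-\sigma)t}$, so that $|v_0^+|\le2\varrho/\nu_0$. In both cases of the definition of $\sigma$, we have $1+\sigma\int_0^t\varrho^2\lesssim\varrho(t)^2$. Integrating across all blocks therefore gives

$$\int_0^t\|v^+\|_{W^+}^2\lesssim\varrho(t)^2/\nu_0^2. \tag{14}$$

Let $h$ be the difference between $v^+$ and $v$ on their common coordinates. It starts at zero, and its source coordinate is always zero. By Proposition 4(b),

$$\frac12\frac{d}{dt}\|h\|_M^2\le-c\|h\|_W^2+\nu_1\|v^+\|_{W^+}\|h\|_W\le C\nu_1^2\|v^+\|_{W^+}^2.$$

At updates and block boundaries, the same contraction acts on the common coordinates of both processes. Integrating and using (14) gives $\|h(t)\|_M\lesssim\varrho(t)\nu_1/\nu_0$. Multiply by $e^{(\sigma-\kappa)t}$. ∎

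## E. Proof of Lemma 6

We claim that $\mathrm{Advance}(I,H_I,u)$ gives the same result and query answers as the following procedure:

1. Pad $u$ with zeros in $\mathcal G'$.
2. Run step 2 of Advance with $H_I^+$ in place of $\hat H$.
3. Discard $\mathcal G'$.

Induction from the leaves then proves the lemma.

To prove the claim, we compare two systems with terminals $T=T_I$.

- The first is $H_I^+$. Its interior is $F\oplus\mathcal G'$, and its output map $O$ is the projection onto $F$.
- The second is (7). Its interior is $(Z,w)$, and its output map $O$ is (8).

Write either system, with interior state $g$, as

$$Du_T'=-\mathsf Ku_T-\mathsf Cg,\qquad g'=-\mathsf Ag-\mathsf Bu_T.$$

The *response* of an interior state $g$ is the function

$$z\mapsto\big(\mathsf C(z+\mathsf A)^{-1}g,\ O(z+\mathsf A)^{-1}g\big),\qquad z>\sigma.$$

The inverses exist by Step 1 of Appendix C for the first system, and because $q$ has no positive root for the second. Call states of the two systems *matched* if their terminal values and responses agree.

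By Proposition 4(c), both systems realize the blocks of (6). So their initial states are matched, and their matrices $\mathsf K$ agree (let $z\to\infty$). Their vectors $\mathsf Ba$ also have equal responses for every $a\in\mathbb C^T$.

Equality of responses is preserved by linear combinations. By the resolvent identity, it is also preserved by applying $(z_k+\mathsf A)^{-1}$. Multiplying by $z$ and letting $z\to\infty$ shows that matched states have equal values of $\mathsf Cg$ and $Og$.

If $I$ is a leaf, Laplace transforms now show that the exact solutions have equal outputs.

Otherwise, consider calls on a child $J$, started from matched states. The added edges and the matrices $E_{J,k}$ are supported on $T$ and are the same in both calls. Each solve at $z_k$ can be performed by first eliminating $g$. This leaves identical linear systems on $T\setminus T_J$, and back-substitution produces matched vectors.

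The two calls therefore construct the same $Y_k$ and $f_k$, and hence the same reduced system. They give the same query answers and reach the same final $u_{T_J}$, $Z$ and $w$. Formula (8) then returns matched states.

Operations between children act only on $T$, so the states remain matched until the end of $I$. At that point their terminal values and outputs agree, which proves the claim. ∎
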